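# A Direct Analysis of Influence Maximization in an Unknown Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveying a social network is expensive, so influential nodes must often be found with few queries. Wilder, Immorlica, Rice, and Tambe (2018) proposed the ARISEN algorithm for this task and gave an approximation guarantee on the Stochastic Block Model. We give a short proof of that guarantee, with the same hypotheses and constants and with fewer queries. The proof uses no Markov chain theory, and it analyzes the seed weights in one step, as a fractional knapsack. Between-community influence is handled by a single sum of independent bounded variables. This replaces a bound on the optimum in the original argument which, as we show, can fail.

## 1 Introduction

Programs that spread health information through peers rarely have a map of their network. ARISEN avoids drawing one. It samples nodes, estimates the sizes of their communities by random walks, and seeds samples from the largest communities.

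The original analysis has three parts. Walks, after burn-in and rejection sampling, must estimate average degrees. The resulting weights must be tracked through a noisy threshold. Finally, the optimum must be shown to gain little from between-community edges. We ask: *how much of this does the guarantee need?*

We make three contributions. *First*, we observe that the walks need not mix. Edges to unqueried nodes are independent coin flips, so a Chernoff bound suffices. *Second*, we observe that the threshold need not be located. The weights solve a fractional knapsack problem, so it is enough to exhibit one feasible solution. *Third*, we compare the algorithm and the optimum through the same exploration process. Apart from textbook probability inequalities, the only outside result in the proofs is the size of the Erdős–Rényi giant component.

## 2 Exploratory influence maximization

**Network:** The $n$ nodes form communities $C_1,\dots,C_L$ of sizes $s_1\ge\dots\ge s_L=:s$. Each pair is independently an edge of $G$, with probability $p_w$ inside a community and $p_b$ otherwise.

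**Influence:** Each edge is independently *live* with probability $q$. Seeds influence their components in the live graph $\Gamma$ (Kempe, Kleinberg, and Tardos 2003).

**Local information:** The algorithm knows $n,p_w,p_b$. It may query a random node or a neighbor of a queried node, and it then learns that node's edges in $G$.

**Objective:** Let $OPT$ be the expected influence of the best $K\le L$ seeds chosen with knowledge of $G$. The approximation ratio is the algorithm's expected influence divided by $OPT$. We write $\mu=\frac1K\sum_{i\le K}s_i$. Logarithms are natural.

## 3 Related work

The problem, the algorithm and the guarantees are due to Wilder et al. (2018). So is the plan for isolated communities, which is to seed each large community with probability about $1-1/e$ and land in its giant component. Our comparisons refer to the argument outlined in their published paper, since we did not have its supplement. We know of no later proof. Balkanski, Immorlica, and Singer (2017) exploit communities when learning from cascades. Eckles et al. (2019) treat general graphs, with different queries and an additive error.

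Our tools are classical. We use sprinkling (Erdős and Rényi 1960), the greedy rule for fractional knapsack (Dantzig 1957), and the binomial bound on graph exploration (Karp 1990). Our process $N(t)$ adapts the construction of Sellke (1983) and the breadth-first walks of Aldous (1997) and Limic (2018). Our function $\varphi$ is a form of the ghost-field magnetization from percolation (Aizenman and Barsky 1987). The idea of comparing optimal seeds with a larger number of random seeds comes from Akbarpour, Malladi, and Saberi (2018).

## 4 The ARISEN algorithm

The theorems assert that ARISEN *can be implemented* with a given cost and ratio, so we fix an implementation. Given parameters $\epsilon,\rho$, set
$$\eta=\epsilon/6,\qquad T=\lceil 6\eta^{-2}\rho^{-1}\log n\rceil,\qquad R=\lceil 13\eta^{-2}\rceil .$$

**Algorithm 1** ARISEN

1. Query $T$ distinct uniformly random nodes $v_1,\dots,v_T$.
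2. From each $v_j$ in turn, walk $R$ steps, each to a uniformly random unqueried neighbor. Let $Z(u)$ be the number of unqueried neighbors of $u$ when the walk stands at $u$.
3. Let $\hat d_j$ be the average of $Z$ over the $R$ nodes after $v_j$. Set $\hat S_j=\frac{\hat d_j-p_bn}{p_w-p_b}$ and $w_j=\frac{n}{T\hat S_j}$.
4. In decreasing order of $\hat S_j$, keep the first $K$ units of weight (or all of it, if there is less). Discard the rest.
5. Draw $K$ seeds independently from the $v_j$, in proportion to the kept weights.

If a walk gets stuck or some $\hat S_j\le0$, return arbitrary seeds. The query cost is at most $Q=T(R+1)$.

As in the original analysis, we study the initial weights. The optional REFINEWEIGHTS step, which requires $q$, is not used. We depart from the printed pseudocode in two places.

**Estimating degrees:** The printed estimator keeps a node $u$ with probability $1/d(u)$ and divides the sum of the kept degrees by $R$, so its mean is at most 1. Dividing by the number kept does not fully repair it, since in dense communities typically no node is kept. We instead remove the walk's degree bias by ignoring edges to queried nodes, both when counting and when stepping.

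**Truncating weights:** The printed rule keeps the entire weight of the sample at the threshold, whereas Line 4 trims it. Some trimming is necessary. Take $K=10$, $q=1$, $p_b=0$, one community of size $n/2$, and the others of size $n^{0.9}$. With polylogarithmic $T$, the threshold sample has weight about $n^{0.1}/T\gg K$. Untrimmed, it attracts every seed, and the ratio tends to zero.

## 5 Theoretical analysis

For $\lambda>1$, let $\theta(\lambda)$ be the positive root of $1-\theta=e^{-\lambda\theta}$, and let $\theta(\lambda)=0$ otherwise. Put
$$\beta_{max}=\theta(p_wqs_1),\qquad \beta_{min}=\theta\big((1-\epsilon)p_wqs_K\big).$$

**Model parameters:** The hypotheses are those of Wilder et al.

**Assumption 1.** $p_w\ge(\log s_i)/s_i$ for all $i$, and $p_b<1/n$.

**Assumption 2.** $p_wqs_i>1$ for all $i$, and $c_{max}:=\max_i p_bq\,s_i(n-s_i)<1$.

**Assumption 3.** $\rho\le\mu/n$, $0<\epsilon<3/8$, and $\epsilon^5\rho s\ge n^\kappa$ for a fixed $\kappa>0$.

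The last inequality is their condition $\epsilon^5\rho|C_i|=poly(n)$. Every parameter except $\kappa$ may vary with $n$. Under these assumptions we prove the following, where $\alpha=1-e^{-(1-\epsilon)}-\epsilon-\frac1K$.

**Theorem 1.** *If $p_b=0$, Algorithm 1 makes $O(\epsilon^{-4}\rho^{-1}\log n)$ queries and has approximation ratio at least $(\alpha-o(1))\,\beta_{min}^2/\beta_{max}$.*

**Theorem 2.** *If $p_b>0$, it has the same query cost and approximation ratio at least*
$$\frac{1-c_{max}}{12\log(n/\mu)}\cdot\frac{\beta_{min}^2}{\beta_{max}}\,(\alpha-o(1)).$$

These imply their Theorems 3 and 4, which allow $O(\epsilon^{-5}\rho^{-1}\log^3\frac1{\epsilon\rho}\log^6n)$ queries. We use one classical result.

**Lemma 1** (Erdős and Rényi 1960; Bollobás 1984; Łuczak 1990). *If $r\to\infty$ and $(rp-1)^3r\to\infty$, then with probability $1-o(1)$ the graph $\mathcal G(r,p)$ has a component of at least $(1-o(1))\theta(rp)r$ nodes.*

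**Basic estimates:** The theorems are vacuous unless $K\ge2$ and $\beta_{min}>0$, so assume both. For $\lambda>1$, the series $\lambda=1+\theta/2+\theta^2/3+\cdots$ gives
$$\lambda(1-\theta)\le1-\theta/2.\tag{1}$$
Since $p_wqs_K>1/(1-\epsilon)$, it follows that $\beta_{max}\ge\epsilon$. Put $a=p_bq$. Assumptions 2 and 3, together with $s_1(n-s_1)\ge sn/2$, give
$$p_b(n-s_i)<p_w,\qquad an\le\frac2s,\qquad \frac ns\le\epsilon^5\mu n^{-\kappa},\qquad Q=O(\epsilon sn^{-\kappa}\log n).\tag{2}$$
Also, any sum $Z$ of independent indicators satisfies
$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb E\,x^Z\,dx\le\int_0^1e^{-(1-x)\mathbb EZ}\,dx\le\frac1{\mathbb EZ}.\tag{3}$$
We will use the notation
$$\xi=\frac1{\log n},\qquad m=\lceil(1+\xi)^2\beta_{max}\mu\rceil,\qquad M=Km,\qquad \gamma=\Big(1-\frac1e\Big)(1-\epsilon)\frac{\beta_{min}^2}{\beta_{max}}.$$

**Two layers:** Let $J\sim\mathcal G(n,a)$. Independently, draw a block model $G_0$ with probabilities $p_w'=\frac{p_w-a}{1-a}$ and $p_b'=\frac{p_b-a}{1-a}$. Form $\Gamma_0$ by independently thinning the within-community edges of $G_0$ to density $p=\frac{p_wq-a}{1-a}$ and dropping its other edges. Checking each pair shows that we may take
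$$G=G_0\cup J,\qquad \Gamma=\Gamma_0\cup J.$$
By (2), both $p_w'/p_w$ and $p/(p_wq)$ lie in $[1-1/s,1]$. We call the components of $\Gamma_0$ *blocks*.

Lemmas 2–4 concern the algorithm run on $G_0$, which equals $G$ when $p_b=0$. Let $U$ be the set of queried nodes and $X$ the seeds. The *transcript* $\mathcal T$ records the walks and the counts used in Line 3. It determines $U$ and the weights.

### Isolated communities: $p_b=0$

The lemmas in this subsection also hold for $p_b>0$. Let $\sigma_i$ be $n/T$ times the number of $v_j$ in $C_i$. Call $\mathcal T$ *good* if all walks finish, $|\hat S_j-s_i|\le\eta s_i$ whenever $v_j\in C_i$, and $|\sigma_i-s_i|\le\eta(s_i+\mu)$ for all $i$.

**Lemma 2.** *The transcript is good with probability $1-o(1)$.*

*Proof.* Chernoff's bound holds for sampling without replacement. So the condition on $\sigma_i$ fails with probability at most $2e^{-\eta^2T\rho/3}\le2n^{-2}$ for each $i$.

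When a walk stands at $u\in C_i$, the pairs joining $u$ to unqueried nodes have not yet affected the run. At least $s_i-Q$ of them lie in $C_i$. The walk therefore gets stuck with probability at most $e^{-p_w'(s_i-Q)}=O(1/s)$. Split $Z(u)=Z_{in}+Z_{out}$ into neighbors inside and outside $C_i$. By (2) and (3), the next step leaves $C_i$ with probability at most
$$\mathbb E\frac{Z_{out}}{1+Z_{in}}\le\frac{p_w}{p_w'(s_i-Q)}=O(1/s).$$
As $Q=o(s)$, with probability $1-o(1)$ neither event ever occurs.

Condition on the starting nodes and the earlier walks. While walk $j$ stays in $C_i$, the numbers of unqueried nodes inside and outside $C_i$ at each step are determined. So, unless it gets stuck or leaves, $R\hat d_j$ agrees with a sum of independent indicators of mean $(1-o(\eta))Rd_i$, where $d_i=p_ws_i+p_b(n-s_i)\ge\log s$. This sum has relative error above $\eta/2$ with probability at most $2e^{-(1-o(1))\eta^2Rd_i/12}\le2/s$. Take a union bound over the $T=o(s)$ walks, and use
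$$\hat S_j-s_i=\frac{\hat d_j-d_i}{p_w-p_b},\qquad \frac{d_i}{p_w-p_b}=(1+o(1))s_i.\qquad\square$$

Let $W_i$ be the total kept weight in $C_i$, and let $I=\{i:s_i\ge(1-2\eta)s_K\}$.

**Lemma 3.** *If $\mathcal T$ is good, then $\sum_{i\in I}s_i\min(W_i,1)\ge(1-\epsilon)K\mu$.*

*Proof.* Regard sample $j$ as an item of weight $w_j$ and value $n/T$. Its value per unit weight is $\hat S_j$. Thus Line 4 optimally fills a fractional knapsack of capacity $K$, and it does so on every prefix of the sorted list.

Consider the prefix with $\hat S_j\ge(1-\eta)s_K$. It contains all samples from $C_1,\dots,C_K$, and only samples from communities in $I$. Packing value $(1-\eta)\min(\sigma_i,s_i)$ from each $C_i$ with $i\le K$ uses weight at most 1 each, so it is feasible. Hence the values $x_i$ that Line 4 keeps in the communities $C_i$ satisfy
$$\sum_{i\in I}x_i\ge(1-\eta)(1-2\eta)K\mu .$$

If $W_i<1$, we use $s_iW_i\ge(1-\eta)x_i$. Otherwise we use $s_i\ge x_i-\eta(s_i+\mu)$, which holds because $x_i\le\sigma_i$. The second case occurs at most $K$ times, so its errors total at most $2\eta K\mu$. The sum in the lemma is therefore at least $(1-6\eta)K\mu$. □

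We next describe the graph given a good transcript. The *star* of $u\in U$ is the set of pairs joining $u$ to nodes that were unqueried when the walk stood at $u$. Stars are disjoint, and the likelihood of $\mathcal T$ is a product with one factor per star. Given $(\mathcal T,X)$, the stars are therefore independent, and all other pairs keep their original independent law. In particular,
$$\text{the graphs }\Gamma_0[C_i]\text{ are independent given }(\mathcal T,X).\tag{4}$$

Let $A$ be the number of nodes outside $U$ connected to $X$ in $\Gamma_0$, capped at $M$.

**Lemma 4.** *Uniformly over good transcripts, $\mathbb E[A\mid\mathcal T]\ge(1-o(1))\gamma M$.*

*Proof.* Fix $i\in I$. Given $\mathcal T$, the graph $\Gamma_0[C_i\setminus U]$ is Erdős–Rényi, with
$$\lambda:=p|C_i\setminus U|\ge(1-\epsilon/2)p_wqs_K\ge1+\epsilon/2 .$$
Thus $\theta(\lambda)\ge\beta_{min}$. Since $\epsilon^3s\to\infty$, Lemma 1 shows that with probability $1-o(1)$ its largest component $Y$ has at least $(1-o(1))\theta(\lambda)s_i$ nodes. Condition on such a $Y$.

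Let $v\in C_i$ be a starting node, and let $H$ be the event that $v$ has a $\Gamma_0$-edge to $Y$. Under the original law of its star,
$$\Pr(H)\ge1-e^{-p|Y|}\ge(1-o(1))\theta(\lambda).$$
The transcript reveals only that the walk chose one particular edge of this star. That reweights the other pairs by $1/(1+Z')$, where $Z'$ counts the $G_0$-edges among them. Under the original law $\zeta:=\mathbb EZ'\to\infty$. Also $\mathbb E[Z'\mid H]\le\zeta+1$, as one sees by conditioning on the first $\Gamma_0$-neighbor of $v$ in a fixed ordering of $Y$. By Jensen's inequality and (3),
$$\Pr(H\mid\mathcal T,Y)=\Pr(H)\,\frac{\mathbb E[(1+Z')^{-1}\mid H]}{\mathbb E[(1+Z')^{-1}]}\ge\Pr(H)\frac{\zeta}{\zeta+2}\ge(1-o(1))\beta_{min}.$$

Given $\mathcal T$, the seeds are independent of the graph. One falls in $C_i$ with probability at least $1-e^{-W_i}\ge(1-1/e)\min(W_i,1)$. Credit $C_i$ with $\min(|Y|,\beta_{min}s_i)$ if its first seed satisfies $H$. At most $K$ communities are credited, so the total credit is at most $M$, and hence at most $A$. Sum the expected credits using Lemma 3. □

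One estimate controls the optimum within communities. Put $k=\lceil(n/s)\log^2n\rceil\ge K$ and $\ell_i=(1+\xi)\beta_{max}(s_i+\xi\mu)$. Any $K$ of the $\ell_i$ sum to at most $M$, and $\ell_i\le m$ for $i>K$.

**Lemma 5.** *With probability $1-o(1/n)$, for every $i$, any $k$ or fewer blocks in $C_i$ contain at most $\ell_i$ nodes in total.*

*Proof.* Write $\beta=\beta_{max}$, $\lambda=p_wqs_1$, $\ell=\lfloor\ell_i\rfloor\ge\xi\beta\mu$ and $r=\ell/s_i\ge(1+\xi)\beta$. We may assume $r<1$, and then (1) gives $\lambda=O(\log n)$.

Explore the blocks of at most $k$ fixed nodes, one node at a time. If they contain more than $\ell$ nodes, the first $\ell$ steps discover more than $\ell-k$ new nodes. The number discovered is dominated by $\mathrm{Bin}(s_i,1-(1-p)^\ell)$. Its mean is at most
$$s_i(1-e^{-\lambda r})+\lambda^2\le(1-\xi\beta/4)\ell+\lambda^2 .$$
Here we used $(1-p)^\ell\ge e^{-p\ell}-\ell p^2$, and then the tangent to $1-e^{-\lambda r}$ at $r=\beta$, whose slope is at most $1-\beta/2$ by (1).

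By (2), $k+\lambda^2=o(\xi\beta\ell)$. Chernoff's bound gives probability at most $e^{-\Omega(\xi^2\beta^2\ell)}\le e^{-\Omega(\xi^3\epsilon^3\mu)}$. There are at most $n^{k+1}=e^{o(\xi^3\epsilon^3\mu)}$ choices of community and nodes, and $\epsilon^3\mu\ge n^\kappa$. □

*Proof of Theorem 1.* Here $\Gamma=\Gamma_0$, so Lemma 5 gives $OPT\le M+o(1)$. By Lemmas 2 and 4, the ratio is at least $(1-o(1))\gamma$. Finally, $(1-1/e)(1-\epsilon)\ge\alpha+1/K$. □

### General case: $p_b>0$

The original argument asserts that between-community edges raise $OPT$ by a factor of at most $12\log(n/\mu)/(1-c_{max})$. This can fail. Take $p_w=q=1$, $K=2$, $L=n^{1/3}$ equal communities, and $c_{max}=c=0.99$. Contracting the communities gives $\mathcal G(L,(c+o(1))/L)$. With high probability its largest component has $(1+o(1))\log L/(c-1-\log c)$ vertices (Erdős and Rényi 1960). So $OPT$ rises by a factor above $9000\log L$, against the asserted $1200\log L$.

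Theorem 2 nevertheless holds, because the algorithm also gains from these edges. We compare both sides with one number $z$.

**The exploration:** Start with a union of blocks as the reached set. At step $t$, process one reached node: expose its $J$-edges to unreached nodes, and add the blocks they hit. We may generate these edges from a set $B_t$ that contains each node independently with probability $a$. The sets $B_1,B_2,\dots$ are independent of each other, of $\Gamma_0$, and of the run on $G_0$. The exploration continues past step $t$ exactly when more than $t$ nodes have been reached.

Let $N_i(t)$ be the number of nodes of $C_i$ in blocks that meet $B_1\cup\dots\cup B_t$, capped at $m$. Put
$$N(t)=\sum_{i>K}N_i(t),\qquad D(t)=t-\mathbb EN(t),\qquad\delta=1-c_{max}.$$
We use three properties.

* $N(t)$ is a sum of independent variables in $[0,m]$.
* Given $\Gamma_0$ and the past, one step increases $N$ by at most $a\sum_{i>K}s_i^2\le as_1(n-s_1)\le c_{max}$ in expectation. So $t-N(t)$ is a submartingale, and $\delta t\le D(t)\le t$.
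* Capped coverage is monotone and submodular, and the $B_t$ are i.i.d. So $\mathbb EN(t)$ is concave, and $D(t)/t$ is nondecreasing.

Let $b=\log(n/\mu)+3$, and let $z$ be the least positive integer with
$$D(z)^2\ge2bMz .$$
Since $t-n\le D(t)\le t$, we have $2bM\le z=O(n\log n)$.

**Lemma 6.** $OPT\le(1+1/b+o(1))\,z$.

*Proof.* Let $\Phi$ be the total size of the $K$ largest components of $\Gamma$, so that $OPT\le\mathbb E\Phi$. Let $\mathcal E$ be the event that the conclusion of Lemma 5 holds and $K+|J|\le k$. Both $K$ and $\mathbb E|J|$ are at most $n/s$, so $\Pr(\mathcal E)=1-o(1/n)$ by Chernoff's bound. On $\mathcal E$, any $K$ components comprise at most $k$ blocks, and so contain at most $\ell_i$ nodes of each $C_i$.

Suppose that $\mathcal E$ holds and $\Phi>M+t$. Among the $K$ largest components, those confined to a single community total at most $M$ nodes. Choose one between-community edge from each of the others, forming a set $F\subseteq J$. The exploration from the blocks of the endpoints of $F$ reaches more than $t$ nodes in $t$ steps. At most $3M$ of these lie in $C_1,\dots,C_K$ or in communities meeting $F$. Hence $N(t)>t-3M$ for this exploration.

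For fixed $F$, the exploration never examines the pairs in $F$, so it is independent of the event $F\subseteq J$. The expected number of between-community edges of $J$ is at most $an(n-s_1)\le n/\mu$. Since $n/\mu\ge K$,
$$\sum_F\Pr(F\subseteq J)\le\sum_{j=1}^K\frac{(n/\mu)^j}{j!}\le(n/\mu)^K.$$

Let $\psi=D(z)/z\le1$ and $t\ge z$, so that $\mathbb EN(t)\le(1-\psi)t$. Apply Markov's inequality to $e^{\psi N(t)/m}$, and use $(e^\psi-1)(1-\psi)\le\psi-\psi^2/2$:
$$\Pr(N(t)>t-3M)\le\exp\Big(\frac{(e^\psi-1)(1-\psi)t-\psi(t-3M)}m\Big)\le\exp\Big(3K-\frac{\psi^2t}{2m}\Big).$$
As $\psi^2z\ge2bKm$, the union bound over $F$ gives $\Pr(\mathcal E,\ \Phi>M+t)\le e^{-bK(t-z)/z}$. Summing over $t\ge z$,
$$\mathbb E\Phi\le M+z+\frac z{bK}+1+o(1).$$
Both $M$ and $z/(bK)$ are at most $z/(2b)$. □

**Lemma 7.** *On $G$, the algorithm's expected influence is at least*
$$(1-o(1))\,\frac{\gamma\delta}{4b+1}\Big(1-\frac1{4b}\Big)z .$$

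*Proof.* We show that a large initial set usually reaches $z$ nodes, and then scale down by concavity.

Put $\Delta=2bM/\delta$. By minimality of $z$, we have $D(z-1)^2<2bM(z-1)\le\Delta D(z-1)$. Hence $D(z-1)<\Delta$, and
$$\operatorname{Var}N(z-1)\le m(z-1)\le m\Delta/\delta\le\Delta^2/(4b).$$
Let $\mathcal S$ be the event that $t-N(t)<2\Delta$ for all $t<z$. The submartingale $(t-N(t)-\Delta)_+^2$ has mean at most $\operatorname{Var}N(z-1)$ at time $z-1$. Doob's maximal inequality gives $\Pr(\mathcal S)\ge1-1/(4b)$.

Now fix a good transcript and the seeds of the run on $G_0$. Whatever $G_0$ and $\Gamma_0$ are, $J$ has no edge at $U$ with probability at least $1-anQ=1-o(1)$. On this event the run on $G$ is identical, and $J$ keeps its law on the other pairs.

Let $V'$ consist of the unqueried nodes in unseeded communities. Form a graph on $V'$ by joining nodes that share a block or a $J$-edge. Each of its components $P$ lies in one component of $\Gamma$. Define
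$$\varphi(y)=y+\mathbb E\Big[\sum_P|P|\big(1-(1-a)^{y|P|}\big)\Bigm|\mathcal T,X\Big].$$
For integer $y$, this is the expected number of nodes reached from $y$ outside nodes (counting those nodes), when each is joined to each node of $V'$ independently with probability $a$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. By (4), $A$ is conditionally independent of the graph on $V'$. So for any $y\ge M$, the expected influence given $(\mathcal T,X)$ is at least
$$(1-o(1))\,\mathbb E[\varphi(A)\mid\mathcal T,X]\ge(1-o(1))\,\mathbb E[A\mid\mathcal T,X]\,\frac{\varphi(y)}y.\tag{5}$$

Take $y=\lceil2\Delta\rceil+M+Q\le(1+o(1))(4b+1)M/\delta$. Explore from the $y$ outside nodes using the sets $B_t\cap V'$. The sets $B_1,\dots,B_z$ all miss $U$, except with probability at most $aQz=o(1)$. When they do, restricting to $V'$ removes at most $M$ from $N(t)$ for the seeded communities and at most $Q$ for $U$. After $t<z$ steps, at least $y+N(t)-M-Q$ nodes have then been reached. On $\mathcal S$ this exceeds $t$ at every such step, so the exploration reaches $z$ nodes. Since $X$ is independent of $\mathcal S$ given $\mathcal T$,
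$$\varphi(y)\ge z\big(\Pr(\mathcal S\mid\mathcal T)-o(1)\big)_+ .$$
Substitute this into (5). Average over $X$ using Lemma 4, and then over good transcripts using Lemma 2. The result is at least $(1-o(1))\gamma M(z/y)(\Pr(\mathcal S)-o(1))$, as required. □

*Proof of Theorem 2.* Write $\Lambda=\log(n/\mu)=b-3$. By Lemmas 6 and 7, the ratio is at least $1-o(1)$ times
$$\frac{\gamma\delta\,(4b-1)}{4(4b+1)(b+1)}\ge\frac{\gamma\delta}{4(b+2)}=\frac{\gamma\delta}{4(\Lambda+5)}.$$
It remains to compare constants. Let $\gamma_0=(1-1/e)(1-\epsilon)<2/3$. Since $2\le K\le e^\Lambda$,
$$\alpha\le\gamma_0-\frac1K\le\gamma_0\Big(1-\frac32e^{-\Lambda}\Big)\le\gamma_0\,\frac{3\Lambda}{\Lambda+5}.$$
The last inequality is equivalent to $(5-2\Lambda)e^\Lambda\le\frac32(\Lambda+5)$. For $\log2\le\Lambda\le1$, the left side is at most $3e<8.5$ and the right side exceeds $8.5$. For $\Lambda\ge1$, the left side is at most $2e^{3/2}<9$ and the right side is at least $9$. Thus $\frac{\gamma_0}{4(\Lambda+5)}\ge\frac{\alpha}{12\Lambda}$, which proves the theorem. □
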